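\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}

\title{\textbf{A Law of Robustness for Universal Adversarial Directions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$k$ universal attack chooses $k$ directions for a whole dataset and then moves each input within their span by at most $\epsilon$. We determine how large a classifier must be to resist such attacks on its training set. Consider $n$ labeled points in $\R^d$ with pairwise distances at least $1$ and norms at most $nd$, where $d\gtrsim\log n$ and $k\le\min\{n,d\}$. We prove that, in the worst case over datasets, keeping the error below $5\%$ under every rank-$k$ attack takes
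\[
n+\epsilon^2k(n+d)
\]
trainable bits, up to logarithmic factors. This holds for $\epsilon\le1/15$, provided that either $\epsilon\le1/\sqrt{\ln n}$ or $n\ge d^3$. The $nd$ in the Bubeck--Sellke law of robustness is thus replaced by the number of degrees of freedom of the attack. The term $\epsilon^2kn$ is already forced on isoperimetric data by a uniformly random subspace. For small $\epsilon$, the upper bound uses a frozen random layer and extends to arbitrary attack families through their Gaussian width. For $n\ge d^3$ and $\epsilon\le1/15$, ReLU networks with $\widetilde O(nk)$ weights in total suffice. On Gaussian data we also exhibit a range of model sizes in which the rank-$k$ game has no approximate equilibrium with a pure attack strategy.
\end{abstract}

\section{Introduction}
Small changes to an input can alter the prediction of an accurate neural network \cite{szegedy}, and one perturbation can do so for most inputs at once \cite{uap}. Choi and Farnia \cite{uad} introduced an attack between these two extremes. Their \emph{universal adversarial direction (UAD)} is shared by all inputs, but each input has its own magnitude. Their equilibrium analysis led them to attacks confined to a shared $k$-dimensional subspace, and they proposed rank-constrained attack and training schemes as a subject for further study.

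Defending against unrestricted attacks is expensive. By the law of robustness of Bubeck and Sellke \cite{bs}, about $n$ parameters are needed to fit $n$ noisy labels, but about $nd$ are needed to fit them smoothly in dimension $d$. Defenses aimed only at universal attacks \cite{shafahi,mummadi} are meant to solve an easier problem. However, the attacker picks its directions after seeing the classifier, so the defender cannot leave any direction unprotected. This raises the question:\vspace{1mm}

\emph{Is robustness to universal directions cheaper than robustness to all perturbations, and by how much?}\vspace{1mm}

We answer the question for robustness on the training set. A rank-$k$ attack adds a matrix of rank at most $k$ to the $n\times d$ data matrix. Such matrices have about $k(n+d)$ degrees of freedom. We show that the defender pays about $\epsilon^2$ bits for each of them, in addition to the $n$ bits needed for the labels. Consequently, when $n\ge d$, the number of bits per sample, divided by $\epsilon^2$, is the largest rank that a model can resist. This is up to logarithmic factors and within the range stated in the abstract. In that range, resisting every single direction costs about as much as plain memorization.

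Neither bound follows from the unrestricted case. A classifier can be constant along any given subspace and still have no margin in other directions, so the law of robustness does not apply to it directly. Conversely, projecting the input to $k$ dimensions is a poor defense, because an attacker who aligns with the projection gains a factor $\sqrt{d/k}$.

Our contributions are the following.
\begin{itemize}
\item On isoperimetric data, a uniformly random $k$-dimensional subspace reduces every model with far fewer than $\epsilon^2kn$ bits to baseline accuracy, once $\epsilon^2k$ is large (Theorem~\ref{thm:lower}).
\item For separated data and any family of attacks of radius $\epsilon\le1/8$, a network with a frozen random layer needs a number of binary output weights controlled by the Gaussian width of the family. The bound has a factor $n^{O(\epsilon^2)}$, which is constant for $\epsilon\le1/\sqrt{\ln n}$ (Theorem~\ref{thm:width}).
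\item For separated data and $\epsilon\le1/15$, a ReLU network with $\widetilde O(k(n+d^3))$ weights in total resists all rank-$k$ attacks up to a fixed small error (Theorem~\ref{thm:relu}).
\item These results give the law stated in the abstract (Theorem~\ref{thm:law}). On Gaussian data they also give a range of capacities with no pure-strategy equilibrium for the attacker (Theorem~\ref{thm:nash}).
\end{itemize}

\subsection{Related Work}
The law of robustness was conjectured for two-layer networks in \cite{bln} and proved for Lipschitz-parametrized classes in \cite{bs}. Recent extensions treat discontinuous classifiers \cite{berg}, two-layer networks with unbounded weights \cite{shmalo}, and log-concave data \cite{peter}. The size of networks that robustly memorize separated data is studied in \cite{gao,egosi,kim}. There the weights need not have bounded precision, so the counts are not directly comparable with ours. All these works concern Lipschitz constants or perturbations chosen freely for each input. At $k=d$ our law has the scaling of \cite{bs}. For $k\ll d$, we know of no earlier bound that improves on the cost of memorization from below or on the cost of full robustness from above.

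Attacks within a subspace were analyzed in \cite{semirandom,dohmatob} under geometric assumptions on the classifier. In particular, \cite{semirandom} found the factor $\sqrt{d/k}$ for random subspaces and boundaries of small curvature. Our Proposition~\ref{prop:reflect} gives the same factor for a smoothed version of an arbitrary classifier. Choi and Farnia \cite{uad} prove equilibrium results for a quadratic approximation of the UAD game under a convexity assumption. We study the exact game with a bound on capacity.

Several of our tools are borrowed. The lower bound combines a reflection coupling, in the spirit of \cite{lr}, with the counting argument of \cite{bs}. That smoothing yields Lipschitz scores is familiar from \cite{salman}. The first upper bound uses Fourier features \cite{rr}, random projection of a kernel classifier \cite{bbv}, and Newman's derandomization \cite{newman}. Gaussian width appears in \cite{dfg} as a measure of the data, whereas here it measures the attack. The second upper bound starts from sketches for nearest-neighbor search \cite{iw}. Linear sketches fail against adaptive inputs \cite{hw}, and our main step shows that a low-rank attacker can exploit this on many points only where the data are compressible. That step uses a volume argument of the kind found in column subset selection \cite{drvw}.

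\section{Preliminaries}
A dataset consists of $n\ge2$ pairs $(x_i,y_i)\in\R^d\times\{\pm1\}$, and a classifier is a Borel map $f:\R^d\to\{\pm1\}$. We write $\|\cdot\|$ for the Euclidean and operator norms and set $\sign0=1$. The letters $c$ and $C$ denote positive absolute constants. For a $k$-dimensional subspace $V$ and a radius $\epsilon>0$, let
\[
\err(f,V)=\frac1n\#\bigl\{i:\ f(x_i+v)\ne y_i\text{ for some }v\in V\text{ with }\|v\|\le\epsilon\bigr\}.
\]
For $k=1$, maximizing over $V$ is the UAD problem of \cite{uad} with the zero-one loss.

An \emph{attack family of radius $\epsilon$} is a nonempty set $\A\subseteq\R^{n\times d}$ of matrices whose rows $A_i$ have norm at most $\epsilon$. Its error and its Gaussian width are
\[
\err(f,\A)=\max_{A\in\A}\frac1n\#\{i:f(x_i+A_i)\ne y_i\},\qquad w(\A)=\E\sup_{A\in\A}\langle G,A\rangle,
\]
where $G$ has independent $N(0,1)$ entries. Let $\A_k$ be the family of all such matrices with rank at most $k$. Then $\err(f,\A_k)=\max_V\err(f,V)$. Since $\langle G,A\rangle\le\|G\|\sqrt k\,\|A\|_F$ on $\A_k$ and $\E\|G\|\le\sqrt n+\sqrt d$, we have
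\begin{equation}\label{eq:widthk}
w(\A_k)^2/n\le2\epsilon^2k(n+d).
\end{equation}

A \emph{model class} is a finite set $\F$ of classifiers, fixed before the data. Its capacity $\log_2|\F|$ is the number of bits that training can set. As in \cite{bs}, lower bounds for finite classes extend to real parameters by rounding. Suppose that a score is $J$-Lipschitz, with respect to $\ell_\infty$, in $p$ parameters from $[-W,W]$, and that a prediction counts as correct only if it has margin $1$. Then our lower bounds apply with $\ln|\F|=p\ln(2WJ+2)$.

\begin{mydef}
A dataset is \emph{separated} if $\|x_i-x_j\|\ge1$ for all $i\ne j$ and $\|x_i\|\le nd$ for all $i$. Let $B(n,d,k,\epsilon)$ be the least capacity of a class $\F$ such that, for every separated dataset of $n$ points, some $f\in\F$ has $\err(f,\A_k)\le1/20$.
\end{mydef}

The bound on the norms serves only to keep the numerical precision logarithmic. Our hard instances have norms at most $3$.

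\section{Random Directions Against Small Classifiers}
We first show that robustness along a random subspace gives some robustness in every direction, for a related score function.

\begin{prop}\label{prop:reflect}
Let $V$ be a uniformly random $k$-dimensional subspace of $\R^d$. For every classifier $f$ there is a function $H_f:\R^d\to[-1,1]$ with Lipschitz constant at most $\frac2\epsilon\sqrt{d/k}$ such that, for every dataset,
\[
\E_V\err(f,V)\ge\frac12-\frac1{2n}\sum_{i=1}^ny_iH_f(x_i).
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:reflect}.\end{proof}

Call a distribution on $\R^d$ \emph{$\theta$-isoperimetric} if $\E e^{t(H-\E H)}\le e^{\theta t^2L^2/(2d)}$ for every bounded $L$-Lipschitz function $H$ and every real $t$. Up to constants, this is the assumption of \cite{bs}. The Gaussian $N(0,I/d)$ satisfies it with $\theta=1$.

\begin{theorem}\label{thm:lower}
Partition $\{1,\dots,n\}$ into fixed groups. Draw the $x_i$ independently, using one $\theta$-isoperimetric distribution for each group. For a labeling $y$, let $b(y)$ be the error of predicting the majority label in each group. For every model class $\F$, with probability at least $1-e^{-n}$, all $f\in\F$ and all labelings $y$ satisfy
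\[
\E_V\err(f,V)\ \ge\ b(y)-\sqrt{\frac{2\theta\,(\ln|\F|+2n)}{\epsilon^2kn}},
\]
where $V$ is a uniformly random $k$-dimensional subspace.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The subspace in this theorem is chosen without seeing the data or the model. Only the coordinates within it depend on them. By linearity, the bound also holds for every mixed strategy over $\F$.

\section{A Random-Feature Approach to Universal Robustness}
Our first defense spreads every training point over all the trainable weights. For frequencies $\omega_1,\dots,\omega_N\in\R^d$, put
\[
\Psi(z)=N^{-1/2}\bigl(\cos\langle\omega_t,z\rangle,\ \sin\langle\omega_t,z\rangle\bigr)_{t\le N}.
\]
Let $\Gamma$ be a $p\times2N$ matrix with independent $N(0,1)$ entries. Both $\Psi$ and $\Gamma$ are frozen. The classifier and its training rule are
\begin{equation}\label{eq:network}
f_a(z)=\sign\langle a,\Gamma\Psi(z)\rangle,\qquad a=\sign\Bigl(\sum_{i=1}^ny_i\,\Gamma\Psi(x_i)\Bigr)\in\{\pm1\}^p.
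\end{equation}

\begin{theorem}\label{thm:width}
There are $N\le(nd)^C$ frequencies, depending only on $n$ and $d$, with the following property. Fix a separated dataset, an attack family $\A$ of radius $\epsilon\le1/8$, and $\eta\in(0,1)$. If
\[
p\ge\frac C{\eta^2}\,n^{64\epsilon^2}\Bigl(n+\frac{w(\A)^2}n\ln n\Bigr),
\]
then with probability at least $3/4$ over $\Gamma$, the classifier \eqref{eq:network} has $\err(f_a,\A)\le\eta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:width}.\end{proof}

The attacker may choose $A\in\A$ after seeing all the weights, and the training rule never computes an attack. The theorem also covers generator-based attacks \cite{gap}. Suppose that $A_i=g(x_i,y_i)$, where $g$ comes from a fixed set of $2^q$ generators with outputs of norm at most $\epsilon$. Then $w(\A)^2\le2\epsilon^2nq$. For $\epsilon\le\min\{1/8,1/\sqrt{\ln n}\}$ and fixed $\eta$, the defender therefore needs only $O(n+\epsilon^2q\ln n)$ binary weights.

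The randomness can be removed, so that one class serves all datasets.

\begin{cor}\label{cor:derand}
Let $d\ge2$, and let $\A$ be an attack family of radius $\epsilon\le1/15$. There is a class $\F$ with
\[
\ln|\F|\le Cn^{128\epsilon^2}\Bigl(n+\frac{w(\A)^2}n\ln n\Bigr)+C\ln(nd)
\]
such that, for every separated dataset, some $f\in\F$ has $\err(f,\A)\le1/20$.
\end{cor}
\begin{proof}See Appendix~\ref{app:derand}.\end{proof}

\section{Small ReLU Networks at a Constant Radius}
Theorem~\ref{thm:width} does not count the frozen weights, and it loses a power of $n$ when $\epsilon$ is constant. For rank-$k$ attacks, a different construction avoids both limitations when $n\ge d^3$.

\begin{theorem}\label{thm:relu}
Let $1\le k\le d$, $\epsilon\le1/15$ and $\eta\in(0,1)$. For every separated dataset there is a ReLU network of depth $O(\ln(nd))$ with
\[
O\bigl(k\,(n+d^3/\eta)\ln^3(nd)\bigr)
\]
nonzero weights in total, each of $O(\ln(nd))$ bits, whose sign $f$ satisfies $\err(f,\A_k)\le\eta$.
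\end{theorem}
\begin{proof}See Appendix~\ref{app:relu}.\end{proof}

The network recognizes each point from a sketch of dimension $\widetilde O(k)$, using a pool of different projections. Any one subspace can corrupt only a few projections. This is not yet enough, since one corrupted sketch might falsely recognize a large part of the dataset. We prove that the points it recognizes must lie near a subspace of dimension $\widetilde O(k)$. A large set of such points can be stored directly, again with $\widetilde O(k)$ numbers per point, and given priority over the sketches.

\section{The Law of Robustness for Rank-$k$ Attacks}
We can now state the main result.

\begin{theorem}\label{thm:law}
Let $d\ge C\ln n$, $1\le k\le\min\{n,d\}$ and $\epsilon\le1/15$. Put $\Lambda=n+\epsilon^2k(n+d)$. Then
\[
c\,\Lambda\ \le\ B(n,d,k,\epsilon)\ \le\ C\,n^{128\epsilon^2}\Lambda\ln(nd).
\]
In particular, $B$ is determined up to a factor $O(\ln(nd))$ when $\epsilon\le1/\sqrt{\ln n}$. If $n\ge d^3$, then also $B(n,d,k,\epsilon)\le C\Lambda\ln^5n$ for all $\epsilon\le1/15$.
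\end{theorem}
\begin{proof}See Appendix~\ref{app:law}.\end{proof}

Each term has its own source. The term $n$ pays for the labels. The term $\epsilon^2kn$ pays for the attacker's choice of $k$ coordinates per input. The term $\epsilon^2kd$ pays for its choice of the directions. When $n\ge d$, independent Gaussian inputs with random labels already attain the lower bound, up to a constant factor.

\section{Nash Equilibria in Capacity-Constrained UAD Games}
Consider the zero-sum game in which the attacker picks a $k$-dimensional subspace $V$, the defender picks $f\in\F$, and the attacker receives $\err(f,V)$. In a \emph{$\gamma$-equilibrium}, neither player can gain more than $\gamma$ by deviating. For a class that attains $B(n,d,k,\epsilon)$, every separated dataset has a pure $1/20$-equilibrium, consisting of a robust classifier and any subspace. Below that capacity the situation can be different.

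\begin{theorem}\label{thm:nash}
Let $n$ be even, $d\ge C\ln n$, $n\ge Cd\ln d$, $1\le k\le d/2$ and $\epsilon\le1/15$. There is a class $\F_0$ with $\ln|\F_0|\le C(n+kd\ln d)$ and the following property. Fix any class $\F\supseteq\F_0$ with $\ln|\F|+2n\le\epsilon^2kn/200$, and draw the $x_i$ independently from $N(0,I/d)$. With probability at least $9/10$, every balanced labeling satisfies
\[
\max_V\min_{f\in\F}\err(f,V)\le\frac1{10},\qquad\min_{f\in\F}\E_V\err(f,V)\ge\frac25,
\]
where the expectation is over a uniformly random $V$. Hence, for $\gamma<3/20$, there is no $\gamma$-equilibrium with a pure attack strategy, even if the defender randomizes.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nash}.\end{proof}

Such classes exist when $\epsilon^2k\ge C'$ and $\epsilon^2n\ge C'd\ln d$ for a large constant $C'$. In this range every subspace is harmless to some model in the class, while every model is broken by a random subspace. This does not contradict \cite{uad}, which concerns a surrogate payoff and a convexity assumption.

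\section{Conclusion}
We have shown that robustness to rank-$k$ universal attacks on separated training data costs $n+\epsilon^2k(n+d)$ bits, up to logarithmic factors, in the range of Theorem~\ref{thm:law} where $\epsilon\le1/\sqrt{\ln n}$ or $n\ge d^3$. Outside that range a gap of $n^{O(\epsilon^2)}$ remains. We proved a matching lower bound for the Gaussian-width estimate only for the families $\A_k$. It would be interesting to know which other attack families obey the same law. Like the original law of robustness, our results concern the training set, and the corresponding question for test error remains open.

\begin{appendices}
\section{Proofs}
We write $\Pi_V$ for the orthogonal projection onto $V$. Events that quantify over perturbations are analytic or co-analytic, so they are measurable after completion. We use the following standard facts.
\begin{itemize}
\item[(F1)] For a unit vector $u$, a uniformly random $k$-dimensional $V\subseteq\R^d$ and $0<t<1$, we have $\PP(\|\Pi_Vu\|\le t\sqrt{k/d})\le(\sqrt e\,t)^k$ \cite[Lemma 2.2]{dg}.
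\item[(F2)] (Sudakov--Fernique.) If separable centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup Y$ \cite[Theorem 7.2.11]{versh}.
\item[(F3)] Say that $P$ \emph{embeds} a subspace $U$ if $0.9\|u\|\le\|Pu\|\le1.1\|u\|$ for all $u\in U$. There is $c_0>0$ such that an $m\times d$ matrix with independent uniform entries $\pm m^{-1/2}$ embeds a fixed $U$ of dimension at most $c_0m$ with probability at least $1-2e^{-c_0m}$ \cite[Theorem 4.6.1]{versh}.
\item[(F4)] For $\zeta>0$ there is a set $\mathcal N_\zeta$ of at most $(1+2\sqrt k/\zeta)^{kd}$ subspaces of dimension $k$ with this property. Every $k$-dimensional $V$ has a $V'\in\mathcal N_\zeta$ such that each $v\in V$ has some $v'\in V'$ with $\|v'\|=\|v\|$ and $\|v-v'\|\le\zeta\|v\|$. To see this, take a maximal $\zeta$-separated set of orthonormal $d\times k$ frames in Frobenius norm.
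\item[(F5)] Under $N(0,I/d)$, if two closed sets are at distance at least $2\epsilon$, then one of them has measure at most $e^{-\epsilon^2d/2}$. This is Gaussian isoperimetry. For a centered Gaussian vector $g$, the probability $\PP(\|g+u\|<t)$ is largest at $u=0$. This is Anderson's inequality.
\item[(F6)] For $\delta\in(0,1/2)$, the function $t^2$ is approximated on $[-1,1]$ within $\delta$ by a ReLU network whose size, depth and number of bits per weight are $O(\ln(1/\delta))$. This is the construction in \cite[Proposition 2]{yar}.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:reflect}}\label{app:reflect}
For $y\in\{\pm1\}$, define
\[
q_y(x)=\PP_V\bigl(f(x+v)=y\text{ for all }v\in V\text{ with }\|v\|\le\epsilon\bigr),\qquad L=\epsilon^{-1}\sqrt{d/k}.
\]
We claim that
\begin{equation}\label{eq:coupling}
q_+(x)+q_-(x')\le1+L\|x-x'\|\qquad\text{for all }x,x'.
\end{equation}
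This is clear for $x=x'$. Otherwise write $x'=x+su$ with $\|u\|=1$ and $s>0$, and let $\Omega=I-2uu^\top$. The subspace $\Omega V$ is also uniformly distributed. Suppose that $\|\Pi_Vu\|\ge s/(2\epsilon)$, and put
\[
v=\frac s2\,\frac{\Pi_Vu}{\|\Pi_Vu\|^2}\in V.
\]
Then $\|v\|\le\epsilon$ and $\langle v,u\rangle=s/2$. Thus $\Omega v=v-su$, which gives $x+v=x'+\Omega v$. So the $\epsilon$-disc around $x$ in $x+V$ meets the $\epsilon$-disc around $x'$ in $x'+\Omega V$. The classifier cannot be $+1$ on the first disc and $-1$ on the second. Therefore
\[
q_+(x)+q_-(x')\le1+\PP\bigl(\|\Pi_Vu\|<s/(2\epsilon)\bigr).
\]
If $sL<1$, then (F1) with $t=sL/2$ bounds the last probability by $(\sqrt e\,sL/2)^k\le sL$. If $sL\ge1$, this bound is trivial. This proves \eqref{eq:coupling}.

Now set
\[
h(x)=\max\Bigl\{0,\ \sup_{x'}\bigl(q_+(x')-L\|x-x'\|\bigr)\Bigr\}.
\]
This function is $L$-Lipschitz, and \eqref{eq:coupling} gives $q_+\le h\le1-q_-$. With $H_f=2h-1$, we obtain $1-q_y(x)\ge(1-yH_f(x))/2$ for both labels. Finally, $\E_V\err(f,V)=\frac1n\sum_i(1-q_{y_i}(x_i))$. \qed

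\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Keep $L=\epsilon^{-1}\sqrt{d/k}$, and put $Z_{f,i}=H_f(x_i)-\E H_f(x_i)$. For fixed $f$ and $\beta\in\{\pm1\}^n$, independence and isoperimetry give
\[
\PP\Bigl(\sum_i\beta_iZ_{f,i}\ge t\Bigr)\le\exp\Bigl(-\frac{dt^2}{8\theta nL^2}\Bigr).
\]
Take a union bound over the $2^n|\F|$ pairs $(f,\beta)$. With probability at least $1-e^{-n}$, every $f\in\F$ satisfies
\[
\frac1{2n}\sum_i|Z_{f,i}|\le L\sqrt{\frac{2\theta(\ln|\F|+2n)}{nd}}=\sqrt{\frac{2\theta(\ln|\F|+2n)}{\epsilon^2kn}}.
\]
The mean $\E H_f(x_i)$ lies in $[-1,1]$ and is constant on each group $I$. Hence, for every labeling,
\[
\frac12-\frac1{2n}\sum_iy_i\,\E H_f(x_i)\ge\frac12-\frac1{2n}\sum_I\Bigl|\sum_{i\in I}y_i\Bigr|=b(y).
\]
Here $\E H_f(x_i)$ is a fixed number, so the labels may depend on the inputs. Proposition~\ref{prop:reflect} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:width}}\label{app:width}
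\textbf{Choice of frequencies.} Put $\lambda=32\ln n$ and let $\omega\sim N(0,\lambda I)$. Define
\[
K(u)=\E\cos\langle\omega,u\rangle=e^{-\lambda\|u\|^2/2},\qquad M(u)=\E\,\omega\omega^\top\cos\langle\omega,u\rangle=K(u)\,(\lambda I-\lambda^2uu^\top).
\]
Let $\widehat K$ and $\widehat M$ be the corresponding averages over $N$ independent frequencies. If $J$ denotes the Jacobian of $\Psi$, then
\[
\langle\Psi(z),\Psi(z')\rangle=\widehat K(z-z'),\qquad J(z)^\top J(z')=\widehat M(z-z').
\]
Let $R=2nd+1$, and let $h(\omega)$ be either $1$ or a product of two coordinates of $\omega$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} give
\[
\E\sup_{\|u\|\le R}\Bigl|\frac1N\sum_th(\omega_t)\cos\langle\omega_t,u\rangle-\E\,h(\omega)\cos\langle\omega,u\rangle\Bigr|\le\frac C{\sqrt N}\Bigl(\sqrt{\E h^2}+R\sqrt{\E h^2\|\omega\|^2}\Bigr).
\]
Summing over the choices of $h$ shows that, for some $N\le(nd)^C$, we can fix frequencies with $|\widehat K-K|\le n^{-4}$ and $\|\widehat M-M\|\le n^{-4}$ on the ball of radius $R$.

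We always have $\|M(u)\|\le\lambda$. If $\|u\|\ge3/4$, then $t=\lambda\|u\|^2\ge18\ln n$. In that case $K(u)\le n^{-9}$ and $\|M(u)\|\le\lambda te^{-t/2}\le2\lambda n^{-9/2}$. So, for $\|u\|\le R$,
\begin{equation}\label{eq:kernel}
\|\widehat M(u)\|\le2\lambda,\qquad\text{and}\qquad|\widehat K(u)|\le2n^{-4},\quad\|\widehat M(u)\|\le\lambda/n\quad\text{if }\|u\|\ge3/4.
\end{equation}
The balls of radius $\epsilon$ around different data points are at distance at least $3/4$.

\medskip\noindent\textbf{Signal.} Let $F=\sum_iy_i\Psi(x_i)$ and $\kappa=n^{-16\epsilon^2}\ge n^{-1/4}$. By \eqref{eq:kernel}, $\|F\|^2\le2n$. Also, whenever $\|z-x_i\|\le\epsilon$,
\[
y_i\langle F,\Psi(z)\rangle\ge\kappa-2n^{-3}\ge\kappa/2.
\]
Let $\xi=\Gamma F/\|F\|$. This is a standard Gaussian vector, and $a=\sign\xi$. The components of the rows of $\Gamma$ orthogonal to $F$ are independent of $\xi$. Consequently,
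\begin{equation}\label{eq:decomp}
\langle a,\Gamma\Psi(z)\rangle=\frac{\|\xi\|_1}{\|F\|}\langle F,\Psi(z)\rangle+\sqrt p\,g(z),
\end{equation}
where $g(z)=\langle\gamma,\Psi(z)\rangle$ and $\gamma$ is a standard Gaussian vector in $F^\perp$.

\medskip\noindent\textbf{Noise.} For $A\in\A$ and $\beta\in\{\pm1\}^n$, define
\[
X_{A,\beta}=\sum_i\beta_i\bigl(g(x_i+A_i)-g(x_i)\bigr).
\]
We have $\E(X_{A,\beta}-X_{A',\beta'})^2\le\|\sum_iD_i\|^2$, where
\[
D_i=\beta_i\bigl(\Psi(x_i+A_i)-\Psi(x_i)\bigr)-\beta_i'\bigl(\Psi(x_i+A_i')-\Psi(x_i)\bigr).
\]
Each $D_i$ is a signed sum of integrals of $J$ along segments in the $\epsilon$-ball around $x_i$. The total length $\rho_i$ of these segments is $\|A_i-A_i'\|$ if $\beta_i=\beta_i'$. Otherwise it is at most $2\epsilon=\epsilon|\beta_i-\beta_i'|$. By \eqref{eq:kernel},
\[
\Bigl\|\sum_iD_i\Bigr\|^2\le2\lambda\sum_i\rho_i^2+\frac\lambda n\Bigl(\sum_i\rho_i\Bigr)^2\le3\lambda\bigl(\|A-A'\|_F^2+\epsilon^2\|\beta-\beta'\|^2\bigr).
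\]
Apply (F2) with $Y_{A,\beta}=\sqrt{3\lambda}\,(\langle G,A\rangle+\epsilon\langle G',\beta\rangle)$, where $G'$ is an independent standard Gaussian vector. Since also $\E|g(x_i)|\le1$, we obtain
\[
\E\sup_{A\in\A}\frac1n\sum_i|g(x_i+A_i)|\ \le\ S:=1+\sqrt{3\lambda}\,\bigl(\epsilon+w(\A)/n\bigr).
\]

\medskip\noindent\textbf{Counting errors.} By Markov's inequality, this supremum is at most $8S$ with probability at least $7/8$. By Chebyshev's inequality, $\|\xi\|_1\ge p/2$ with probability at least $7/8$, since $p$ exceeds a large constant. Suppose that both events hold. By \eqref{eq:decomp}, an error at $x_i+A_i$ requires $|g(x_i+A_i)|\ge\kappa\sqrt{p/(32n)}$. Therefore
\[
\err(f_a,\A)\le\frac{8S}\kappa\sqrt{\frac{32n}p}.
\]
We have $\kappa^{-2}=n^{32\epsilon^2}$ and $1+\lambda\epsilon^2\le n^{32\epsilon^2}$. Hence $nS^2/\kappa^2\le Cn^{64\epsilon^2}(n+w(\A)^2\ln n/n)$, and the assumption on $p$ makes the error at most $\eta$. \qed

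\subsection{Proof of Corollary \ref{cor:derand}}\label{app:derand}
Put $\zeta=1/(20\sqrt{d\ln n})$. Let $\A'$ consist of the sums $A+E$, where $A\in\A$ and the rows of $E$ have norm at most $\zeta$. This family has radius $\epsilon+\zeta\le1/8$ and width at most $w(\A)+n\zeta\sqrt d$. Moreover, $n^{64(\epsilon+\zeta)^2}\le Cn^{128\epsilon^2}$. Theorem~\ref{thm:width} therefore applies to $\A'$ with $\eta=1/20$ and some
\[
p\le Cn^{128\epsilon^2}\bigl(n+w(\A)^2\ln n/n\bigr).
\]

Partition the ball of radius $nd$ into at most $(Cnd/\zeta)^d$ cells of diameter at most $\zeta$. For each sequence of $n$ cells and labels that is realized by a separated dataset, choose one such dataset as a representative. There are $e^{O(nd\ln(nd))}$ representatives. Draw $T=O(nd\ln(nd))$ independent copies of $\Gamma$. A given representative fails for all copies with probability at most $4^{-T}$. So we can fix copies such that every representative succeeds for at least one of them.

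Let $\F$ consist of all $f_a$, with $a\in\{\pm1\}^p$, for these copies. Then $|\F|\le T2^p$. An attack from $\A$ on any separated dataset produces the same points as an attack from $\A'$ on its representative. This proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:relu}}\label{app:relu}
\begin{lemma}\label{lem:volume}
Suppose that at most $n$ vectors have norm at most $M$ and lie within distance $\delta$ of a subspace of dimension at most $k$, where $M\ge\delta>0$. Then all of them lie within $2\delta$ of the span of at most $k\log_2(2\sqrt n\,M/\delta)$ of them.
\end{lemma}
\begin{proof}
While some vector is more than $2\delta$ from the span of those already selected, select it. Suppose that $t$ vectors are selected. If $t\le k$, we are done. Otherwise let $\sigma_1\ge\dots\ge\sigma_t$ be the singular values of the matrix that they form. The volume formula gives $\prod_l\sigma_l>(2\delta)^t$.

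Each $\sigma_l$ is at most $\sqrt n\,M$. The matrix is within $\sqrt t\,\delta$ of a matrix of rank at most $k$ in Frobenius norm, so $\sum_{l>k}\sigma_l^2\le t\delta^2$. By the arithmetic--geometric mean inequality,
\[
\prod_{l>k}\sigma_l\le\delta^{t-k}\Bigl(\frac t{t-k}\Bigr)^{(t-k)/2}\le\delta^{t-k}e^{k/2}.
\]
Thus $2^t\le(\sqrt{en}\,M/\delta)^k$, which proves the lemma.
\end{proof}

It suffices to treat the radius $r=1/15$. Set
\[
\ell=\lceil2d^2/\eta\rceil,\qquad s=\bigl\lceil k\log_2\bigl(2(nd)^{3/2}/r\bigr)\bigr\rceil.
\]
Let $m$ be the least power of four that is at least $C_1s\ln(nd)$, where $C_1$ is a large constant. We assume that $\ell\le n$ and treat the other case at the end.

\medskip\noindent\textbf{The projections.} Draw $P_1,\dots,P_\ell$ independently as in (F3). Each satisfies $\|P_a\|\le\|P_a\|_F=\sqrt d$. Let $\mathcal N$ be the net (F4) with $\zeta=1/(10\sqrt d)$, so that $|\mathcal N|\le(21d)^{kd}$. Call an index $a$ \emph{good} for $V'\in\mathcal N$ if $P_a$ embeds $V'+\operatorname{span}(x_i-x_j)$ for all $i,j$. Otherwise call it \emph{bad}. We can fix the matrices so that both of the following hold.
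\begin{itemize}
\item[(E1)] Every $P_a$ embeds the span of every set of at most $s+2$ data points.
\item[(E2)] For every $V'\in\mathcal N$, at most $d$ indices are bad.
\end{itemize}
Indeed, (E1) fails with probability at most $2n^{s+3}e^{-c_0m}$. For fixed $V'$, the indices are bad independently, each with probability at most $2n^2e^{-c_0m}$. Hence (E2) fails with probability at most $(21d)^{kd}(2n^3e^{-c_0m})^d$. Both bounds are below $1/4$ when $C_1$ is large.

\medskip\noindent\textbf{The classifier.} While some linear subspace of dimension at most $s+1$ lies within $5r$ of at least $d$ remaining data points, record that subspace and remove those points. Call the removed points \emph{stored} and the others \emph{sketched}. At most $n/d$ subspaces are recorded. When the process stops,
\begin{equation}\label{eq:light}
\text{no subspace of dimension at most $s+1$ is within $5r$ of $d$ sketched points.}
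\end{equation}

For each recorded subspace, round an orthonormal basis to $O(\ln(nd))$ bits per entry. For each stored point, round the coordinates of its projection in the same way. This represents $x_j$ by a combination $\widetilde x_j$ of at most $s+1$ rounded basis vectors, with $\|\widetilde x_j-x_j\|\le6r$. We use a unit $\varphi_j$ with values in $[0,1]$ such that
\[
\varphi_j(z)=1\ \text{ if }\|z-\widetilde x_j\|\le7r,\qquad\varphi_j(z)=0\ \text{ if }\|z-\widetilde x_j\|\ge8r.
\]

Assign an index $a(j)$ to each sketched point, using each index at most $\lceil n/\ell\rceil$ times. Round $P_{a(j)}x_j$ to a vector $c_j$ within distance $0.1r$. For these points we use a unit $\varphi_j$ with values in $[0,1]$ such that
\[
\varphi_j(z)=1\ \text{ if }\|P_{a(j)}z-c_j\|\le1.3r,\qquad\varphi_j(z)=0\ \text{ if }\|P_{a(j)}z-c_j\|\ge1.8r.
\]
These specifications are required only for $\|z\|\le nd+1$. The classifier is
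\[
f(z)=\sign\Bigl(2n\sum_{j\text{ stored}}y_j\varphi_j(z)+\sum_{j\text{ sketched}}y_j\varphi_j(z)\Bigr).
\]

\medskip\noindent\textbf{Correctness.} Fix $V$ and its net point $V'$. Consider $z=x_i+v$ with $v\in V$ and $\|v\|\le r$. By (F4), there is $v'\in V'$ with $\|v'\|\le r$ and $\|P_a(v-v')\|\le0.1r$ for every $a$.

If $j$ is stored, then $\varphi_j(z)=1$ for $i=j$. For $i\ne j$ we have $\|z-\widetilde x_j\|\ge1-7r=8r$, so $\varphi_j(z)=0$. Thus stored points are always classified correctly, and their units never affect sketched points.

Now let $i$ and $j$ be sketched. If $a(i)$ is good, then
\[
\|P_{a(i)}z-c_i\|\le1.1r+0.1r+0.1r,
\]
so $\varphi_i(z)=1$. If $\varphi_j(z)>0$, then
\begin{equation}\label{eq:capture}
\|P_{a(j)}(x_i-x_j+v')\|\le2r.
\end{equation}
When $a(j)$ is good, this implies $\|x_i-x_j\|\le2r/0.9+r<1$, and hence $i=j$.

Suppose instead that $a(j)$ is bad. Let $T_j$ be the set of sketched $i$ such that $\varphi_j(x_i+v)>0$ for some admissible $v$. By \eqref{eq:capture}, the vectors $P_{a(j)}(x_i-x_j)$ with $i\in T_j$ lie within $2r$ of $P_{a(j)}V'$. Their norms are at most $2nd\sqrt d$. Lemma~\ref{lem:volume} gives a set $I\subseteq T_j$ with $|I|\le s$ such that, for each $i\in T_j$ and suitable coefficients $\alpha_{il}$,
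\[
\Bigl\|P_{a(j)}\Bigl(x_i-x_j-\sum_{l\in I}\alpha_{il}(x_l-x_j)\Bigr)\Bigr\|\le4r.
\]
The vector inside the projection lies in the span of at most $s+2$ data points. By (E1), its norm is at most $4r/0.9<5r$. So every point of $T_j$ is within $5r$ of the span of $x_j$ and $\{x_l:l\in I\}$. By \eqref{eq:light}, $|T_j|\le d-1$.

By (E2), at most $d\lceil n/\ell\rceil$ sketched points have a bad index. A point can be misclassified only if it is one of these points $j$ or belongs to one of their sets $T_j$. The number of errors is therefore at most
\[
d^2\lceil n/\ell\rceil\le2d^2n/\ell\le\eta n.
\]

\medskip\noindent\textbf{Size.} The first layer computes all $P_az$ and the inner products of $z$ with the rounded basis vectors. This takes $O(\ell md+ns)$ weights. Next approximate the $\ell m+d$ squares needed for $\|z\|^2$ and all $\|P_az\|^2$. These numbers are polynomially bounded, so (F6) gives inverse-polynomial accuracy with $O(\ln(nd))$ weights and layers per square. The linear forms are carried through these layers by pairs of ReLUs.

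Now expand
\[
\|z-\widetilde x_j\|^2=\|z\|^2-2\langle\widetilde x_j,z\rangle+\|\widetilde x_j\|^2,\qquad\|P_az-c_j\|^2=\|P_az\|^2-2\langle c_j,P_az\rangle+\|c_j\|^2.
\]
Each expression is an affine function of $O(m+s)$ computed values. The two thresholds in each unit differ by a constant, so clipping a rescaled approximation with two ReLUs gives a valid $\varphi_j$. Since $s=O(k\ln(nd))$ and $m=O(k\ln^2(nd))$, the total size is $O(k(n+\ell d)\ln^3(nd))$, as claimed.

Finally, if $\ell>n$, store every point in the standard basis. The resulting network makes no errors and has $O(nd+d\ln(nd))$ weights. This is within the stated bound because $nd\le\ell d$. \qed

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}
\textbf{Upper bounds.} The first follows from Corollary~\ref{cor:derand} and \eqref{eq:widthk}. Suppose now that $n\ge d^3$. For $\epsilon\le1/\sqrt{\ln n}$, the first bound already implies the second. For larger $\epsilon$, use Theorem~\ref{thm:relu} with $\eta=1/20$. The position and value of each nonzero weight take $O(\ln n)$ bits. Hence $B\le Ckn\ln^4n\le C\Lambda\ln^5n$.

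\medskip\noindent\textbf{Lower bound.} Let $\F$ be any class that meets the definition of $B$. We derive three inequalities.

First fix $n$ separated points. Hamming balls of radius $n/20$ around the predictions of the members of $\F$ must cover all $2^n$ labelings. Each ball has at most $2^{n/2}$ elements, so
\begin{equation}\label{eq:lb1}
\ln|\F|\ge n/3.
\end{equation}

Second, draw the $x_i$ independently from $N(0,I/d)$, and take labels as balanced as possible. Then $b(y)\ge1/3$. Since $d\ge C\ln n$, chi-square tail bounds show that the dataset is separated, with norms at most $2$, with probability at least $1/2$. So there is a separated sample for which the conclusion of Theorem~\ref{thm:lower} holds. Since $1/3-1/20>1/4$, it gives
\begin{equation}\label{eq:lb2}
\ln|\F|+2n\ge\epsilon^2kn/32.
\end{equation}

Third, put $h=\min\{k,\lfloor n/2\rfloor\}\ge k/3$ and $s=\lfloor n/(2h)\rfloor\ge1$. Note that $n\le4hs$. Fix unit vectors $u_1,\dots,u_{s+1}$ at pairwise distance at least $1$, which is possible because $d\ge C\ln n$. Draw $2h$ independent centers $z_a\sim N(0,I/d)$, and give $h$ of them each label.

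The dataset contains all the points $z_a+u_t$ with $t\le s$. We complete it to size $n$ with points of the form $z_a+u_{s+1}$. Every point takes the label of its center. By Anderson's inequality and chi-square tail bounds, this dataset is separated, with norms at most $3$, with probability at least $1/2$.

Fix $f\in\F$. For each label $y$, let $E_y$ be the set of $z$ such that, for every $\|v\|\le\epsilon$, we have $f(z+v+u_t)=y$ for more than half of the indices $t\le s$. Points of $E_+$ and $E_-$ are more than $2\epsilon$ apart, as one sees by considering their midpoint. By (F5), for some label $y=y(f)$ the closure of $E_y$ has measure at most $e^{-\epsilon^2d/2}$.

Each center of label $y$ outside $E_y$ has a shift that causes at least $s/2$ errors in its group. There are at most $h\le k$ such centers, so all these shifts together form one attack in $\A_k$. If $\err(f,\A_k)\le1/20$, then the number of such centers is at most $(n/20)/(s/2)\le0.4h$. At least half of the $h$ centers of label $y$ must then lie in $E_y$. This has probability at most $2^he^{-\epsilon^2dh/4}$. A union bound over $f$ gives $|\F|\,2^he^{-\epsilon^2dh/4}\ge1/2$, and therefore
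\begin{equation}\label{eq:lb3}
\ln|\F|+2n\ge\epsilon^2kd/12.
\end{equation}

By \eqref{eq:lb1}, the left sides of \eqref{eq:lb2} and \eqref{eq:lb3} are at most $7\ln|\F|$. Adding the three bounds proves $\ln|\F|\ge c\Lambda$. \qed

\subsection{Proof of Theorem \ref{thm:nash}}\label{app:nash}
Put $\zeta=1/(15\sqrt{d\ln n})$. For each $n'\in[n/2,n]$, apply Corollary~\ref{cor:derand} to the family of all $n'\times d$ matrices whose rows have norm at most $\zeta$. Its width is at most $n'\zeta\sqrt d$. The union $\mathcal G$ of the resulting classes therefore has $\ln|\mathcal G|\le Cn$. Define
\[
\F_0=\bigl\{z\mapsto g(2\Pi_{V'^\perp}z):\ g\in\mathcal G,\ V'\in\mathcal N_\zeta\bigr\}.
\]
By (F4), $\ln|\F_0|\le C(n+kd\ln d)$.

Fix $V'\in\mathcal N_\zeta$ and write $Q=\Pi_{V'^\perp}$. Call $i$ \emph{crowded} if $\|Q(x_i-x_j)\|<1/2$ for some $j<i$. The range of $Q$ has dimension at least $d/2$. Given the earlier points, Anderson's inequality and a chi-square bound show that $i$ is crowded with probability at most $ne^{-2cd}\le e^{-cd}$. So at least $n/20$ points are crowded with probability at most $2^ne^{-cdn/20}$. Since $n\ge Cd\ln d$, we can take a union bound over $\mathcal N_\zeta$. With probability at least $19/20$, every $V'$ has fewer than $n/20$ crowded points, and all $\|x_i\|\le2$.

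On this event, fix any $V$ and its net point $V'$. The points $2Qx_i$ that are not crowded form a separated dataset. An attack within $V$ moves each of them by at most $2\zeta\epsilon\le\zeta$. Some member of $\mathcal G$ errs on at most a $1/20$ fraction of them under all such movements. Thus some $f\in\F_0$ has $\err(f,V)\le1/10$.

The second inequality follows from Theorem~\ref{thm:lower} with $\theta=1$ and $b(y)=1/2$. It fails with probability at most $e^{-n}\le1/20$.

Finally, suppose that a subspace $V^*$ and a distribution $\pi$ on $\F$ form a $\gamma$-equilibrium. The defender's condition gives $\E_{f\sim\pi}\err(f,V^*)\le1/10+\gamma$. The attacker's condition then gives
\[
\frac25\le\max_V\E_{f\sim\pi}\err(f,V)\le\frac1{10}+2\gamma.
\]
Hence $\gamma\ge3/20$. \qed
\end{appendices}

\end{document}
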